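\documentclass[10pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\Pp}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\eps}{\varepsilon}
\newcommand{\vd}{v^\dagger}
\DeclareMathOperator{\Var}{Var}

\begin{document}
\title{Exact recovery of edges from finitely many measurements with Cauchy
hyperpriors for one-dimensional Mat\'ern fields}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle
\sloppy

\begin{abstract}
We study a one-dimensional Mat\'ern prior with Neumann boundary conditions whose
length-scaling is the exponential of a Cauchy walk. Its realisations are
continuously differentiable. We prove that its posterior nevertheless recovers
edges exactly from a fixed number $M$ of measurements as the noise level $\eps$
tends to zero. Let the unknown be piecewise affine with $k$ break points and
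constant end pieces. For every extended Chebyshev system of $M\ge13k$
measurements, such as samples of a Gaussian blur, the posterior contracts at a
power rate in a negative Sobolev norm. This needs no separation of the break
points and is uniform over finite difference meshes with step at most $\eps$.
For the continuous-parameter model and step functions with non-zero values, the
rate is $\eps^{1-o(1)}$, and the conditional mean converges in $L^2$. In this
case, with smooth Gaussian random measurement kernels, recovery holds if
$M>7k/2$ and fails if $M<7k/2$. In contrast, from finitely many measurements,
the conditional mean of the continuous-parameter model with a log-normal or
two-sidedly bounded length-scaling recovers no edge. That of a log-concave prior
with full support can recover edges only in a fixed null set.
\end{abstract}

\section{Introduction}

A basic task in Bayesian inversion is to estimate a discontinuous function from a
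finite vector of indirect measurements. One would like a prior that is defined
independently of the mesh and whose conditional mean (CM) estimate keeps the
edges. Lassas and Siltanen 2004 \cite{LS} showed that the total variation prior
cannot do both. Besov priors \cite{LSS}, hierarchical Mumford--Shah priors
\cite{HL} and Cauchy difference priors \cite{MRHL} were proposed in response.

Roininen, Girolami, Lasanen and Markkanen \cite{RGLM} proposed a Mat\'ern field
with a random length-scaling field $\ell$,
\begin{equation}\label{eq:spde}
 v-\ell(x)^2v''=\sqrt{\ell(x)}\,w,
\end{equation}
where $w$ is white noise. They took $\ell$ to be either the exponential of a
Gaussian field, or a Cauchy walk mapped into a compact subinterval of
$(0,\infty)$. In their experiments both choices give short length-scaling at the
edges and long length-scaling elsewhere. Multi-layered versions are studied in
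\cite{DGST,Emzir,LTU}. Arjas et al.\ 2020 \cite{Arjas} placed a Cauchy walk on
$\log\ell$, in a related covariance model, for deconvolving a Gaussian blur.

To our knowledge, the published evidence that these hypermodels preserve edges is
numerical. Helin and Lassas 2011 \cite{HL} obtain Mumford--Shah minimisers as
limits of maximum a posteriori estimates, in a scaling different from the one in
which their CM estimates converge. The known convergence rates for non-stationary
Gaussian processes \cite{OT} and for Besov priors \cite{AW} concern a growing or
infinite amount of data. We ask whether the prior itself can supply the edge
when the measurements are few, smooth and fixed.

The answer is positive for $\ell=\exp(u)$ with $u$ a Cauchy walk, which combines
the two choices of \cite{RGLM}. We work on $(0,1)$ with Neumann boundary
conditions, keep the number $M$ of measurements fixed, and let the noise level
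$\eps$ tend to zero.
\begin{enumerate}
\item Every piecewise affine unknown with $k$ break points and constant end
pieces is recovered, in a negative Sobolev norm, from every extended Chebyshev
system of $M\ge13k$ measurements. The bound is uniform in the break points and
in the mesh step $h\le\eps$ (Theorem \ref{th:uniform}). It follows from an
inequality valid for all hyperpriors (Theorem \ref{th:general}).
\item Consider the continuous-parameter model and a step function with $k$ jumps
and non-zero values. Then the rate improves to $\eps^{1-o(1)}$, and both the
posterior and the CM estimate converge in $L^2$. With smooth Gaussian random
kernels, the threshold for recovery is exactly $7/2$ measurements per edge
(Theorem \ref{th:sharp}).
\item With either of the two hyperpriors of \cite{RGLM} described above, the
continuous-parameter CM estimates stay bounded in $H^1$. For a log-concave prior
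with full support in $L^2$, such as a non-degenerate Gaussian or Besov prior,
their limits can jump only in a null set determined by the prior (Theorems
\ref{th:light} and \ref{th:logconcave}).
\end{enumerate}
The Cauchy hypermodel depends on neither $k$ nor $\eps$, and its
continuous-parameter version gives probability zero to piecewise affine
functions.

Exact recovery by deterministic methods is well known, through annihilating
filters \cite{VMB} and through convex programming under a separation condition
\cite{CFG}. Chebyshev systems remove that condition for positive point sources
\cite{SRR}. Our results concern the full posterior distribution. The mechanism
is a blow-up of the marginal density of the data, as in finite-dimensional sparse
Bayesian learning (Wipf and Rao 2004 \cite{WR}). Posterior sampling with Gaussian
random matrices is analysed in \cite{Jalal}. Our proofs also use the oscillation
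theory of Green's functions \cite{GK}, volume sampling \cite{DRVW}, and, for
random kernels, the energy method for projections \cite{Kaufman}.

Sections \ref{sec:linear} and \ref{sec:prior} describe the measurements and the
prior. Section \ref{sec:general} proves the general inequality, which Section
\ref{sec:cauchy} applies to the Cauchy hypermodel. Section \ref{sec:cost} bounds
the prior mass near a step function from above, and Section \ref{sec:sharp}
deduces the sharp results. Section \ref{sec:negative} contains the negative
results.

\section{Linear Bayesian estimation with finitely many measurements}
\label{sec:linear}

The observation model is
\[
 y=Av+\eps e,\qquad (Av)_j=\langle v,a_j\rangle=\int_0^1va_j\,dx,
 \quad j=1,\dots,M,
\]
with $e\sim\mathcal N(0,I)$ independent of $v$. The posterior $\Pp(\cdot\mid y)$
has density $W/Z$ with respect to the prior $\Pp$, where
\[
 W=\exp\bigl(-|y-Av|^2/2\eps^2\bigr),\qquad Z=\E W .
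\]
We evaluate it at $y=A\vd+\eps e$, where $\vd$ is the true unknown and $e$ is now
a fixed vector. For $k\ge1$, let $\mathcal S_k$ consist of the functions that,
for some $0<t_1<\dots<t_k<1$, are affine on each $(t_i,t_{i+1})$ and constant on
$(0,t_1)$ and on $(t_k,1)$. We use the Hilbert norms
\[
 \|f\|_{-N}=\sup\{\langle f,\phi\rangle:\|\phi\|_{H^N(0,1)}\le1\}.
\]

We call $A$ a \emph{Chebyshev operator} if $a_j\in C^\infty[0,1]$ and no
non-trivial linear combination of the $a_j$ has $M$ zeros in $[0,1]$, counted
with multiplicity. Standard examples \cite{KS} are samples of a Gaussian
convolution or of the Laplace transform at any $M$ distinct real points, the
first $M$ moments, and the lowest Fourier coefficients with a period larger than
one.

A bounded piecewise continuous function has \emph{at most $m$ sign changes} if it
does not take strictly alternating signs at $m+2$ increasing continuity points.

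\begin{lemma}\label{lem:cheb}
If $A$ is a Chebyshev operator, there is $C=C(A)$ such that
$\|f\|_{-M}\le C|Af|$ whenever $f$ has at most $M-1$ sign changes.
\end{lemma}
\begin{proof}
Choose $z_1,\dots,z_{M-1}\in[0,1]$ so that, with $\omega(x)=\prod(x-z_i)$, the
function $f\omega$ has one sign almost everywhere. For this, put the $z_i$ at the
sign changes and the unused ones at $0$. The matrix of divided differences
$B(z_1,\dots,z_M)=(a_j[z_1,\dots,z_i])_{i,j}$ is continuous and invertible on
$[0,1]^M$, so its inverse is bounded.

Take a unit vector $c$ such that $q=\sum c_ja_j$ vanishes at $z_1,\dots,z_{M-1}$,
with multiplicities. Then
$B(z_1,\dots,z_{M-1},x)c=(0,\dots,0,q(x)/\omega(x))$. Thus the continuous
function $q/\omega$ is bounded away from zero, and
$\int|f\omega|\le C|\langle f,q\rangle|\le C|Af|$.

If $\|\phi\|_{H^M}\le1$, the combination $p$ of the $a_j$ that interpolates
$\phi$ at $z_1,\dots,z_{M-1},0$ has bounded coefficients, and
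$|\phi-p|\le C|\omega|$. Hence
$|\langle f,\phi\rangle|\le|\langle f,p\rangle|+C\int|f\omega|\le C|Af|$.
\end{proof}

\section{Mat\'ern field priors and hyperpriors}\label{sec:prior}

Let $\ell$ be a Borel function with $0<\inf\ell\le\sup\ell<\infty$, and put
$\kappa=1/\ell$. We treat the continuous and the discrete models together. For
$h=0$ let $\mu$ be Lebesgue measure on $(0,1)$, and for $1/h\in\mathbb N$ let
$\mu=h\sum_{j=1}^{1/h}\delta_{(j-1/2)h}$. On $H^1(0,1)$ define
\[
 \mathcal E(f,g)=\int f'g'\,dx+\int\kappa^2fg\,d\mu,
\]
and define the Green's function $G_z$ by $\mathcal E(G_z,f)=f(z)$. Given $\ell$,
the Mat\'ern field is
\[
 v=\int G_z\,\xi(dz),
\]
where $\xi$ is white noise with control measure $\nu=\kappa^3\mu$. For $h=0$ this
is the $C^1$ solution of \eqref{eq:spde} with $v'(0)=v'(1)=0$. For $h>0$ it is
the piecewise linear interpolant of the finite difference model of \cite{RGLM},
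with reflecting ends. An amplitude parameter in \eqref{eq:spde} can be absorbed
by rescaling $v$.

The function $G_z/G_z(z)$ minimises $\mathcal E(f,f)$ subject to $f(z)=1$. By
truncation, $0\le G_z\le G_z(z)$. Averaging
$f(z)^2\le2f(x)^2+2|x-z|\int f'^2$ over $x$ in an interval $I$ gives
\begin{equation}\label{eq:green}
 G_z(z)\le2\sup_{x\in I}|x-z|+\frac{2}{\mu(I)\inf_I\kappa^2}.
\end{equation}
The Cameron--Martin space of $v$ consists of the $f$ with $f''=\psi\mu$,
$\psi\in L^2(\mu)$ and $f'(0)=f'(1)=0$. Its norm is given by
\begin{equation}\label{eq:cm}
 [f]^2=\int\kappa^{-3}(\kappa^2f-\psi)^2d\mu
 \le2\int\kappa f^2d\mu+2\int\kappa^{-3}\psi^2d\mu .
\end{equation}

Let $\Sigma$ be the covariance of $Av$ given $\ell$. Denote its eigenvalues by
$s_1^2\ge\dots\ge s_M^2$, and put $s_j=0$ for $j>M$. Gaussian integration gives
\begin{gather}
 Z_\ell(\eps):=\E[W\mid\ell]=\exp(-Q/2)\prod_j(1+s_j^2/\eps^2)^{-1/2},
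 \label{eq:Z}\\
 Q=y^T(\eps^2I+\Sigma)^{-1}y=\min_f\bigl([f]^2+\eps^{-2}|y-Af|^2\bigr).
 \label{eq:Q}
\end{gather}
The posterior of $\ell$ has density $Z_\ell(\eps)/Z$ with respect to the
hyperprior. If, given $\ell$, a centred Hilbert space valued variable $F$ is
jointly Gaussian with the data, then the regression formula gives
\begin{equation}\label{eq:cond}
 \E[\|F\|^2\mid\ell,y]\le(1+Q)\,\E[\|F\|^2\mid\ell].
\end{equation}
Finally, if $h=0$ and the $a_j\in L^2$ are linearly independent, then $s_M>0$. In
that case \eqref{eq:Z} yields, for any hyperprior, bounded $y$ and $\eps\le1$,
\begin{equation}\label{eq:trivial}
 Z\ge\eps^M\,\E\bigl[\det(I+\Sigma)^{-1/2}\exp(-|y|^2/2s_M^2)\bigr]\ge c\eps^M .
\end{equation}

\subsection{The Cauchy hypermodel}

Let $u$ be a Cauchy walk on the extended domain $[-1,2]$, that is, the symmetric
pure-jump L\'evy process with L\'evy measure $ds/(\pi s^2)$ and $u(-1)=0$. By the
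\emph{Cauchy hypermodel} we mean $\ell=\exp(u)$ on $[0,1]$. A jump of $u$ is
\emph{big} if its absolute value exceeds one. The big jumps form a compound
Poisson process. The remainder $\tilde u$ is independent of them, and
$\sup|\tilde u|$ has all exponential moments \cite[Sections 19 and 25]{Sato}.

\section{An error bound for arbitrary hypermodels}\label{sec:general}

Throughout this section $A$ is a Chebyshev operator, $\vd\in\mathcal S_k$, and
\begin{equation}\label{eq:n}
 n=\lfloor M/2\rfloor-3k+1\ge2 .
\end{equation}
The constants depend only on $A$. In particular they are independent of $\ell$,
$h$ and $\vd$.

\begin{lemma}\label{lem:sign}
Let $g=\sum_{i=1}^mc_iG_{x_i}$. Then $g$ has at most $m-1$ sign changes, and
$g-\vd$ has at most $2m+6k-1$.
\end{lemma}
\begin{proof}
If $U$ is a component of $\{g\ne0\}$, then
$0<\mathcal E(g1_U,g1_U)=\mathcal E(g,g1_U)=\sum c_ig(x_i)1_U(x_i)$. So every
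component contains a node $x_i$, which proves the first claim.

Cut $(0,1)$ into at most $2k$ open intervals on which $\vd$ is affine and does
not change sign. Consider one of them, containing $m'$ nodes, and assume by
symmetry that $\vd\ge0$ there. Suppose $f=g-\vd$ alternates in sign at $p$ points
of this interval. Then $\{f>0\}$ has at least $(p-3)/2$ components compactly
contained in the interval. On such a component $g>0$. If it contained no node, we
would have $f''=\kappa^2g\mu\ge0$ on it, and a convex function vanishing at both
ends cannot be positive. Hence $p\le2m'+3$. Summing over the intervals gives at
most $2m+6k$ alternation points.
\end{proof}

\begin{lemma}\label{lem:structure}
Given $\ell$, there is a centred Gaussian field $\rho$, linear in $\xi$, with
\[
 \|v-\vd\|_{-M}\le C\bigl(|A(v-\vd)|+\|\rho\|_{-M}\bigr),\qquad
 \E[\|\rho\|_{-M}^2\mid\ell]\le Cs_n^2 .
\]
\end{lemma}
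\begin{proof}
Put $b(z)=AG_z$, so that $\Sigma=\int bb^Td\nu$. We first find nodes
$x_1,\dots,x_{n-1}$ such that $S=\operatorname{span}\{b(x_i)\}$ satisfies
\begin{equation}\label{eq:volume}
 \int\operatorname{dist}(b(z),S)^2\,\nu(dz)\le M^2s_n^2 .
\end{equation}
If $s_n=0$, choose the $b(x_i)$ to span the range of $\Sigma$. Otherwise we use
volume sampling \cite{DRVW}. By the Cauchy--Binet formula,
$\int|b(x_1)\wedge\dots\wedge b(x_j)|^2d\nu^{\otimes j}=j!\,\sigma_j$, where
$\sigma_j$ is the $j$th elementary symmetric function of $s_1^2,\dots,s_M^2$.
Draw the nodes with $\nu^{\otimes(n-1)}$-density proportional to
$|b(x_1)\wedge\dots\wedge b(x_{n-1})|^2$. The left side of \eqref{eq:volume} then
has mean $n\sigma_n/\sigma_{n-1}\le n\sum_{j\ge n}s_j^2$, so suitable nodes
exist.

By Lemmas \ref{lem:cheb} and \ref{lem:sign}, $A$ is injective on the span of the
$G_{x_i}$. Let $g_z$ be the element of this span for which $Ag_z$ is the
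orthogonal projection of $b(z)$ onto $S$. The function $G_z-g_z$ has at most
$n-1$ sign changes, so $\|G_z-g_z\|_{-M}\le C\operatorname{dist}(b(z),S)$. Hence
$\rho=\int(G_z-g_z)\,\xi(dz)$ satisfies the second inequality.

The field $v-\rho$ lies in the span of the $G_{x_i}$. Thus $v-\rho-\vd$ has at
most $2(n-1)+6k-1\le M-1$ sign changes. Lemma \ref{lem:cheb} and
$|A\rho|\le C\|\rho\|_{-M}$ give the first inequality.
\end{proof}

\begin{theorem}\label{th:general}
Let $A$ be a Chebyshev operator and assume \eqref{eq:n}. For every hyperprior,
every $h$, every $\eps>0$, every $y\in\R^M$ and every $\vd\in\mathcal S_k$,
\[
 \E\bigl[\|v-\vd\|_{-M}^2\mid y\bigr]^{1/2}
 \le C(A)\bigl(|y-A\vd|+\eps Z^{-1/n}\bigr).
\]
\end{theorem}
\begin{proof}
Apply \eqref{eq:cond} to $\rho$ and to the noise. With
$X^2=(\eps^2+s_n^2)(1+Q)$, Lemma \ref{lem:structure} gives
\[
 \E[\|v-\vd\|_{-M}^2\mid\ell,y]\le C(|y-A\vd|^2+X^2).
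\]
By \eqref{eq:Z}, $X^nZ_\ell(\eps)\le\eps^n(1+Q)^{n/2}\exp(-Q/2)\le C\eps^n$.
Therefore $\E[X^n\mid y]\le C\eps^n/Z$, and Jensen's inequality finishes the
proof.
\end{proof}

\section{Discretisation-invariant recovery with the Cauchy hypermodel}
\label{sec:cauchy}

From now on $D=7k/2$.

\begin{lemma}\label{lem:evidence}
Consider the Cauchy hypermodel with any kernels $a_j\in C^2[0,1]$. Let
$\vd\in\mathcal S_k$, $\|\vd\|_\infty\le R$ and $y=A\vd+\eps e$. There are
$c,\eps_0>0$, depending only on $A$, $k$ and $R$, such that for
$h\le\eps\le\eps_0$,
\[
 Z\ge c\,\eps^{D}\,|\log\eps|^{-4k-2}\exp(-|e|^2).
\]
\end{lemma}
\begin{proof}
Put $\tau=\sqrt\eps$ and $\Lambda=|\log\eps|$. Let $[\alpha_i,\beta_i]$ be the
components, at most $k$ in number, of the closed $4\tau$-neighbourhood of the
break points. Let $\Theta$ be the event that $\sup|\tilde u|$ is at most its
median and that the big jumps are exactly the following:
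\begin{itemize}
\item one in $(-1,-1/2)$, with size in $\Lambda+[0,1]$;
\item one in each $(\alpha_i,\alpha_i+\tau)$, with size in $-3\Lambda/2+[0,1]$;
\item one in each $(\beta_i-\tau,\beta_i)$, with size in $3\Lambda/2+[0,1]$.
\end{itemize}
Then $\Pp(\Theta)\ge c\tau^{2k}\Lambda^{-4k-2}$. Fix $u\in\Theta$. Call the part
of $[0,1]$ between a downward big jump and the next big jump a \emph{window}, and
call the remaining intervals \emph{gaps}. The windows cover the points within
$3\tau$ of a break point, and their lengths and $\mu$-measures are comparable to
$\tau$. We have $\kappa\asymp1/\tau$ on the windows and $\kappa\asymp\eps$ on the
gaps.

We first bound $Q$. Extend $\vd$ evenly across $0$ and $1$, convolve it with an
even mollifier of radius $\tau$, and interpolate on the mesh if $h>0$. The
resulting function $f$ satisfies the Neumann conditions and $|f|\le R$. Moreover
$f''=\psi\mu$, where $|\psi|\le C\tau^{-2}$ and $\psi$ vanishes on the gaps. So
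$[f]\le C$ by \eqref{eq:cm}. The even extension of $a_j$ has a derivative of
bounded variation, so mollification changes it by $O(\tau^2)$ in $L^1$. The
interpolation error is $O(h^2\tau^{-2})$. Hence $|A(f-\vd)|\le C\eps$, and
\eqref{eq:Q} gives $Q\le C+2|e|^2$.

Next we bound the $s_j$. By \eqref{eq:green}, $G_z(z)\le C\tau$ on the windows
and $G_z(z)\le C$ everywhere. Hence $\Var v(x)=\int G_z(x)^2\nu(dz)\le C$. Define
$\hat v$ to be zero on the windows. On each gap let it be the affine function
that agrees with $v$ at the adjacent window ends, taken constant on a gap
containing $0$ or $1$. On a gap $v''=\kappa^2v\mu-\xi$, so there $v(x)-\hat v(x)$
has standard deviation $O(\eps)$. Write $a=(a_j)$ and pick a point $z_i$ in each
window $J_i$. In mean square,
\[
 Av=A\hat v+\sum_ia(z_i)\int_{J_i}v\,dx+O(\eps).
\]
The first term lies in a fixed subspace of dimension at most $2k$. The second is
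$O(\tau)$ and lies in a fixed subspace of dimension at most $k$. Therefore
$s_1\le C$, $s_{2k+1}\le C\tau$ and $s_{3k+1}\le C\eps$. By \eqref{eq:Z},
$Z_\ell(\eps)\ge c\eps^{2k}(\eps/\tau)^k\exp(-|e|^2)$ on $\Theta$. Multiply by
$\Pp(\Theta)$.
\end{proof}

\begin{theorem}\label{th:uniform}
Consider the Cauchy hypermodel and a Chebyshev operator with $M\ge13k$, and let
$n$ be as in \eqref{eq:n}. Then $n\ge D+1/2$. For all $\vd\in\mathcal S_k$ with
$\|\vd\|_\infty\le R$, all $h\le\eps\le\eps_0$ and all $y=A\vd+\eps e$,
\[
 \E\bigl[\|v-\vd\|_{-M}^2\mid y\bigr]^{1/2}
 \le C\,\eps^{1-D/n}\,|\log\eps|^2\exp(|e|^2/n),
\]
where $C$ and $\eps_0$ depend only on $A$ and $R$. The same bound holds for
$\|v_{\mathrm{CM}}-\vd\|_{-M}$, where $v_{\mathrm{CM}}=\E[v\mid y]$.
\end{theorem}
\begin{proof}
We have $n\ge\lfloor7k/2\rfloor+1\ge2k+1$. Insert Lemma \ref{lem:evidence} into
Theorem \ref{th:general}, and use Jensen's inequality for $v_{\mathrm{CM}}$.
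\end{proof}

\begin{remark}
The right side is integrable over Gaussian $e$, since $n\ge4$. As $e$ is
arbitrary, the theorem also covers unknowns within $\|\cdot\|_{-M}$-distance
$O(\eps)$ of such a $\vd$. The order $M\asymp k$ is optimal, because
$\mathcal S_k$ contains linear spaces of dimension $2k$.
\end{remark}

\section{The prior cost of an edge}\label{sec:cost}

We now show that no configuration of the Cauchy walk produces a step function
more cheaply than the one above. In this section $h=0$, and $\vd$ is a step
function with jumps at $t_1<\dots<t_k$ and non-zero values. Fix $N\ge1$ and put
\[
 B_r=\{\|v-\vd\|_{-N}\le r\},\qquad \bar v=\int_0^1v\,dx,\qquad
 V^2=1+\sup_x\Var(v(x)-\bar v\mid u).
\]

Let $\eta>0$ be small, $\lambda=r^\eta$ and $\Lambda=|\log r|$. We write
$X\lessapprox Y$ if $X\le\lambda^{-C}Y$ for all sufficiently small $r$, with $C$
independent of $\eta$. A quantity is \emph{negligible} if it is $O(r^m)$ for
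every $m$. Both notions are understood uniformly in the paths and points under
consideration. For example, the norm of a centred Gaussian vector exceeds
$\Lambda$ times its root mean square with negligible probability.

The big jumps cut an interval into \emph{pieces}. For a piece $P$ put
$\kappa_P=\inf_P\kappa$. We call $P$ \emph{opaque} if $\kappa_P|P|\ge\lambda^2$,
and \emph{transparent} otherwise. The path $u$ is \emph{regular} on an interval
if it has at most $\Lambda$ big jumps there and $\kappa\le\kappa_P/\lambda$ on
each piece. Irregularity on $[0,1]$ has negligible probability.

\begin{lemma}\label{lem:amplitude}
We have $\E V^2<\infty$. If $u$ is regular on $[0,1]$, then
$V\lessapprox1+\sum|P|^{-1/4}$, where the sum is over the transparent pieces.
\end{lemma}
\begin{proof}
Let $K=\max_P\sup_P\kappa/\kappa_P$, so that $K\le\exp(2\sup|\tilde u|)$. Testing
with the constant function gives $\int\kappa^2G_x=1$, and hence $|G_x'|\le1$. In
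\[
 \Var(v(x)-v(x')\mid u)=\int(G_z(x)-G_z(x'))^2\kappa(z)^3\,dz,
\]
a piece $P$ therefore contributes at most $K^3\kappa_P^3|P|$. Since
$G_z(x)^2\le G_z(z)G_x(z)$, it also contributes at most
\[
 2\sup_{z\in P}\kappa(z)G_z(z)\le8K\max\{1,(\kappa_P|P|)^{-1}\}.
\]
Here we used \eqref{eq:green} with $z\in I\subset P$ and
$|I|=\min(|P|,1/\kappa_P)$. The second bound handles the opaque pieces. The
smaller of the two bounds is always at most $8K^3|P|^{-1/2}$. Finally,
$\sum_P|P|^{-1/2}$ is integrable and independent of $\tilde u$.
\end{proof}

\begin{lemma}\label{lem:flat}
Let $u$ be regular on $[0,1]$. Let $I\subset[0,1]$ be an interval of length
$2\lambda$ containing no big jump and no $t_i$. On $B_r$, outside an event of
negligible probability given $u$,
\[
 \kappa\lessapprox r^{2/3}\quad\text{and}\quad|v-\vd|+|v'|\lessapprox r
 \qquad\text{on }I .
\]
\end{lemma}
\begin{proof}
Let $p\ne0$ be the value of $\vd$ on $I$, and let $\kappa_0=\inf_I\kappa$. The
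test functions below are fixed smooth bumps rescaled to $I$, or their
derivatives. Their $H^N$-norms are $\lessapprox1$.

Suppose $\kappa_0\ge1/r$. Write $v=v_I+g$ on $I$, where $v_I$ solves
\eqref{eq:spde} with zero Dirichlet data and $g''=\kappa^2g$. Then
$\Var\langle v_I,\phi\rangle\le\kappa_0^{-4}\sup_I\kappa^3\,\|\phi\|_2^2
\lessapprox r$. On $B_r$, outside a negligible event, we thus have
$|\langle g-p,\phi\rangle|\lessapprox r^{1/2}$ for each test function. The
function $g$ has one sign on some half of $I$. For a non-negative bump $\phi$ of
unit mass in that half,
\[
 |p|/2\le|\langle g,\phi\rangle|\le\kappa_0^{-2}|\langle g,\phi''\rangle|
 \lessapprox r^2,
\]
which is impossible.

Suppose $r^{2/3}\lambda^{-C_0}\le\kappa_0\le1/r$, with $C_0$ large. Fix $m$, and
take $L^2$-orthonormal bumps $\phi_1,\dots,\phi_m$ with disjoint supports in $I$.
A unit vector $\phi$ in their span has
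$[\phi]\lessapprox\kappa_0^{1/2}+\kappa_0^{-3/2}$, and
$\Var\langle v,\phi\rangle\ge[\phi]^{-2}$. The event $B_r$ confines each
$\langle v,\phi_j\rangle$ to an interval of length $\lessapprox r$. Bounding the
Gaussian density by its maximum gives $\Pp(B_r\mid u)\le\lambda^m$ for small $r$.
The choices of large $C_0$ and small $\eta$ do not depend on $m$, because
constants depending on $m$ are absorbed by one factor $\lambda^{-1}$. So
$\Pp(B_r\mid u)$ is negligible.

In the remaining case $\kappa\lessapprox r^{2/3}$ on $I$. Since
$v''=\kappa^2v-\kappa^{3/2}w$, outside a negligible event the oscillation of $v'$
on $I$ is $\lessapprox r+r^{4/3}\sup_I|v|$. On $B_r$ we also have
$|\langle v-p,\phi\rangle|+|\langle v',\phi\rangle|\lessapprox r$ for a bump of
unit mass. Hence $\sup_I(|v-p|+|v'|)\lessapprox r+r^{4/3}\sup_I|v|$, and the last
term can be absorbed.
\end{proof}

We next consider a single edge. Fix distinct non-zero numbers $p_-,p_+$, a small
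$\delta>0$, and $\bar r=r\lambda^{-C_1}$ for a constant $C_1>0$. Let
$v_t=p_-1_{x<t}+p_+1_{x>t}$. For $\alpha<t<\beta$ put
\[
 \Phi f=\Bigl(f(\alpha),\,f'(\alpha),\,f(\beta),\,f'(\beta),\,
 \int_\alpha^\beta f\,dx,\,\int_\alpha^\beta(x-\alpha)f\,dx\Bigr)\in\R^6 .
\]
Let $F(\alpha,\beta,t)$ be the event that some solution $v$ of \eqref{eq:spde} on
$[\alpha,\beta]$, with no boundary conditions imposed, satisfies
$|\Phi(v-v_t)|\le\bar r$.

A point of $I_t=[t-\delta,t+\delta]$ is \emph{clear} if it is further than
$\lambda$ from $t$, from the ends of $I_t$ and from the big jumps. If $u$ is
regular on $I_t$ and $\kappa\le r^{1/2}$ at all clear points, define
\[
 q(t)=\inf\{\Pp(F(\alpha,\beta,t)\mid u):\ \alpha<t<\beta,\ \alpha,\beta
 \text{ clear}\}.
\]
Otherwise put $q(t)=0$. Let $\omega(t)=1+\sum|P|^{-1/4}$, summed over the
transparent pieces between consecutive big jumps in $I_t$.

\begin{lemma}\label{lem:edge}
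Uniformly over Cauchy walks started from any value at $x=-2\delta$, we have
$\E[q(0)\omega(0)]\lessapprox r^{7/2}$.
\end{lemma}
\begin{proof}
\emph{Step 1: averaging over the edge.} The product $q(t)\omega(t)$ is a fixed
functional of the path $u(t+\cdot)$ on $[-\delta,\delta]$. For $|t|\le\delta/4$
the laws of these paths differ only in the scale of the Cauchy distribution of
the initial value. So their mutual densities are bounded, and
\begin{equation}\label{eq:average}
 \E[q(0)\omega(0)]\le C\,\E\Bigl[\omega^*\int_{-\delta/4}^{\delta/4}q(t)\,dt\Bigr].
\end{equation}
Here $\omega^*$ is defined like $\omega$, on $[-2\delta,2\delta]$.

Fix $u$ for which the integral is non-zero. By regularity we can choose
$\alpha\in(-2\delta/3,-\delta/2)$ and $\beta\in(\delta/2,2\delta/3)$ that are
clear for all $|t|\le\delta/4$. In Steps 2--4, pieces and the seminorm $[f]$ of
\eqref{eq:cm} refer to $[\alpha,\beta]$, with no boundary conditions. On the two
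end pieces $\kappa\le r^{1/2}/\lambda$. On every transparent piece
$|P|\sup_P\kappa\le\lambda$, so the integral of $\kappa$ over all transparent
pieces is at most one.

\emph{Step 2: a determinant bound.} The solutions of $g''=\kappa^2g$ are mapped
by $\Phi$ onto a plane in $\R^6$. Let $\pi$ be the orthogonal projection onto its
four-dimensional complement. The vector $\pi\Phi v$ is the same for all solutions
$v$. It is centred Gaussian, with covariance $S$, say. On the range of $\pi$ put
$\Delta=\det(\bar r^2I+S)^{1/2}$, and for $z\in\R^6$ define
\[
 |z|_*^2=(\pi z)^T(\bar r^2I+S)^{-1}\pi z
 =\min_{f\in H^2(\alpha,\beta)}\bigl([f]^2+\bar r^{-2}|\Phi f-z|^2\bigr).
\]
As in \eqref{eq:Z}, $q(t)\le2\bar r^4\Delta^{-1}\exp(-|\Phi v_t|_*^2/2)$. With
$T=\{|t|\le\delta/4:|\Phi v_t|_*\le\Lambda\}$ we get, up to a negligible term,
\begin{equation}\label{eq:T}
 \int_{-\delta/4}^{\delta/4}q(t)\,dt\lessapprox r^4|T|/\Delta .
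\end{equation}
We may assume $|T|>0$.

Call $z$ \emph{cheap} if $|z|+|z|_*\lessapprox1$, and call a function cheap if
its image under $\Phi$ is. The quadratic form $|z|_*^2+|z-\pi z|^2$ has
determinant $\Delta^{-2}$. By Hadamard's inequality,
$\Delta\gtrapprox|\det(z_1,\dots,z_6)|$ for cheap $z_i$. In both cases below we
find four cheap functions whose boundary data, the first four coordinates of
$\Phi$, have determinant bounded away from zero. Identify $m\in\R^2$ with
$(0,0,0,0,m)$. Block triangularity then gives
\begin{equation}\label{eq:area}
 \Delta\gtrapprox|\det(m,m')|\qquad\text{for all cheap }m,m'\in\R^2 .
\end{equation}
The vector $(0,r)$ is cheap. For $t,t'\in T$ with $|t-t'|\ge|T|/2$, the vector
$m_T=\Phi(v_t-v_{t'})\in\R^2$ is cheap, and its first coordinate has size at
least $c|T|$. So in both cases $\Delta\gtrapprox r|T|$.

\emph{Step 3: some piece is opaque.} Let $[x_-,x_+]$ be the convex hull of the
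opaque pieces and $L=x_+-x_-$. Both $x_\pm$ are big jumps. Let $P$ be the first
opaque piece, and let $\theta>0$ be a small constant depending on $p_\pm$. Let
$\chi_-$ equal one on $[\alpha,x_-]$ and then decrease smoothly to zero over the
length $\theta\min(|P|,1/\kappa_P)$. Define $\chi_+$ symmetrically from the
right. By \eqref{eq:cm}, the functions $\chi_-$, $(x-\alpha)\chi_-$, $\chi_+$ and
$(x-\beta)\chi_+$ are cheap. Their boundary data are the unit vectors, so
\eqref{eq:area} holds.

For $t\in T$ the vector $m(t)=\Phi(v_t-p_-\chi_--p_+\chi_+)\in\R^2$ is cheap. Let
$\mu_\pm$ and $\sigma_\pm^2$ be the means and variances of the probability
densities $|\chi_\pm'|$. Put $d=p_--p_+$, $t_0=(p_-\mu_--p_+\mu_+)/d$ and
$s=t-t_0$. Taking the first moment about $t_0$ instead of $\alpha$ does not
change determinants, and it turns $m(t)$ into
\[
 d\,(s,\ s^2/2+b),\qquad
 b=\frac{p_-p_+(\mu_+-\mu_-)^2}{2d^2}+\frac{p_+\sigma_+^2-p_-\sigma_-^2}{2d}.
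\]
Since $p_-p_+\ne0$, $\sigma_\pm\le\theta L$ and $\mu_+-\mu_-\ge(1-2\theta)L$, we
have $|b|\ge cL^2$. By \eqref{eq:area},
\[
 \Delta\gtrapprox|s-s'|\,|ss'/2-b|\quad\text{and}\quad\Delta\gtrapprox r|s|
 \qquad\text{for }s,s'\in T-t_0 .
\]
If half of the measure of $T-t_0$ lies in $\{s^2\le|b|\}$, then
$\Delta\gtrapprox L^2|T|$, in addition to $\Delta\gtrapprox r|T|$. Otherwise
choose three points $s,s',s''$ of $T-t_0$ outside this set, with mutual distances
at least $|T|/5$. Then $|ss'/2-b|+|ss''/2-b|\ge|s||s'-s''|/2\ge cL|T|$. So
$\Delta\gtrapprox L|T|^2$, and also $\Delta\gtrapprox rL$. In either case the
geometric mean of the two bounds is $r^{1/2}L|T|$. Thus
\begin{equation}\label{eq:opaque}
 \Delta\gtrapprox|T|\max(r,r^{1/2}L)\gtrapprox|T|\,r^{1/2}L^{1-\eta}.
\end{equation}

\emph{Step 4: all pieces are transparent.} We claim that at least two pieces have
$\nu(P)\ge\lambda$. Suppose not. Choose $x_0\in(\alpha,\beta)$ in the only such
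piece, or arbitrarily if there is none. Then
$\int(x-x_0)^2d\nu\le\lambda^3+(\Lambda+1)\lambda$. For $t\in T$ there is
$f\in H^2$ with $[f]\le\Lambda$ and $|\Phi(f-v_t)|\le\Lambda\bar r$. By the
Cauchy--Schwarz inequality and $\int\kappa\le1$,
\[
 \int_\alpha^\beta|x-x_0||f''|\,dx
 \le C(\Lambda\lambda)^{1/2}(\Lambda+\|f\|_\infty).
\]
Taylor's formula, applied from $\alpha$ and from $\beta$ towards $x_0$, gives
$\|f-v_{x_0}\|_\infty=o(1)(1+\|f\|_\infty)$. This contradicts the continuity of
$f$ at $x_0$.

Let $P\ne P'$ be two such pieces, with $|P|\le|P'|$. They are not end pieces, and
$\kappa_P^3|P|$ and $\kappa_{P'}^3|P'|$ are at least $\lambda^4$. Let $g$ vanish
to the left of $P$ and satisfy $g''=1_P/|P|$. The functions $1$, $x$, $g$ and
$v_t$, for $t\in T$, are cheap. Their boundary data have determinant
$\pm(p_+-p_-)$, so \eqref{eq:area} holds. A bump of height $|P'|$, scaled to $P'$
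and odd about its midpoint, is cheap as well. Its image is $(0,c|P'|^3)$. Pairing
it with $m_T$ gives
\begin{equation}\label{eq:transparent}
 \Delta\gtrapprox|T|\max(r,|P'|^3)
 \gtrapprox|T|\,r^{1/2}(|P||P'|)^{3/4-\eta}.
\end{equation}

\emph{Step 5: integration over $u$.} By \eqref{eq:T}, \eqref{eq:opaque} and
\eqref{eq:transparent}, up to a negligible term $\int q\lessapprox r^{7/2}\Gamma$,
where $\Gamma=L^{-1+\eta}$ or $\Gamma=(|P||P'|)^{-3/4+\eta}$. The interval
$[x_-,x_+]$ is not a transparent piece. Hence each term of $\Gamma\omega^*$ is a
product of factors $|x_i-x_j|^{-a}$ with $a<1$, over at most three distinct pairs
of big jumps. These pairs form no cycle. Given their Poisson distributed number,
the big jumps are independent and uniformly placed. So
$\E[\Gamma\omega^*]\le C(\eta)$, and likewise $\E\omega^*<\infty$. Now use
\eqref{eq:average}.
\end{proof}

\begin{theorem}\label{th:ball}
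Consider the Cauchy hypermodel with $h=0$, and a step function $\vd$ with $k$
jumps and non-zero values. There is $c_0>0$ such that, as $r\to0$,
\[
 \Pp(B_r)\le\E[V;B_r]\le r^{D-o(1)},\qquad
 \E[\|v-\vd\|_2;B_r]\le r^{D+c_0}.
\]
\end{theorem}
\begin{proof}
On $B_r$ we have $|\bar v|\le C$. Also $\E\|v-\bar v\|_2^2\le\E V^2<\infty$. By
the Cauchy--Schwarz inequality, events of negligible probability contribute
negligibly to both expectations. In particular we may assume that $u$ is regular.

Choose $\delta$ so that the intervals $[t_i-2\delta,t_i+2\delta]$ are disjoint
and lie in $(0,1)$. Let $q_i=q(t_i)$ and $\omega_i=\omega(t_i)$, formed with the
two values of $\vd$ at $t_i$. Apply Lemma \ref{lem:flat} around clear points
$\alpha_i<t_i<\beta_i$. It controls the boundary data of $v-\vd$. It also
controls the two moments, if we test with a smooth cut-off equal to one on
$[\alpha_i,\beta_i]$ and supported in $[\alpha_i-\lambda,\beta_i+\lambda]$. So,
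for $C_1$ large, $B_r$ implies all the $F(\alpha_i,\beta_i,t_i)$ outside a
negligible event. Given $u$, these events are independent, since they depend on
$w$ on disjoint intervals. If $\kappa>r^{1/2}$ at a clear point, the same lemma
shows that $\Pp(B_r\mid u)$ is negligible. Up to a negligible term, therefore,
\[
 \Pp(B_r\mid u)\le\prod_iq_i .
\]

By Lemma \ref{lem:amplitude}, $V\lessapprox\omega_0\prod_{i\ge1}\omega_i$, where
$\omega_0=1+\sum|P|^{-1/4}$ is summed over the pieces not contained in any
$I_{t_i}$. Condition on $u$ in the $I_{t_i}$ and on the numbers of big jumps in
the complementary intervals. The positions of those jumps remain uniform. Thus
$\omega_0$ has conditional mean at most $C\Lambda^2$ when there are at most
$\Lambda$ big jumps. The Markov property and Lemma \ref{lem:edge} give
$\E\prod q_i\omega_i\lessapprox r^D$. So $\E[V;B_r]\lessapprox r^D$. As $\eta$ is
arbitrarily small, the first claim follows.

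Now fix one small $\eta$ and divide $[0,1]$ into cells of length $2\lambda$.
Lemma \ref{lem:flat} applies to all cells outside a set $U$, determined by $u$,
with $|U|\le C\Lambda\lambda$. Outside a negligible event,
$\|v-\bar v\|_{L^2(U)}\le\Lambda V|U|^{1/2}$. On $B_r$ this gives
$\|v-\vd\|_2\le r^{1/2}+C\Lambda^2\lambda^{1/2}V$. The second claim follows from
the first.
\end{proof}

\section{Sharp rates and the number of measurements}\label{sec:sharp}

By \emph{random kernels} we mean independent centred Gaussian functions
$a_1,\dots,a_M$ with Cameron--Martin space $H^4(0,1)$, so that
$\Var\langle f,a_j\rangle=\|f\|_{-4}^2$. They are almost surely $C^2$ and linearly
independent.

\begin{theorem}\label{th:sharp}
Consider the Cauchy hypermodel with $h=0$. Let $\vd$ be a step function with
$k\ge1$ jumps and non-zero values, and let $y=A\vd+\eps e$ with $e$ fixed.
\begin{enumerate}
\item[(a)] Let $A$ be a Chebyshev operator with $M\ge13k$, and let $N=M$. There
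is $c>0$ such that for every $\gamma>0$, as $\eps\to0$,
\begin{equation}\label{eq:sharp}
 \Pp\bigl(\|v-\vd\|_{-N}>\eps^{1-\gamma}\mid y\bigr)\to0,\qquad
 \eps^{-c}\,\E\bigl[\|v-\vd\|_2\mid y\bigr]\to0 .
\end{equation}
In particular $v_{\mathrm{CM}}\to\vd$ in $L^2(0,1)$.
\item[(b)] For random kernels with $M>7k/2$, both limits \eqref{eq:sharp} hold in
probability, with $N=4$ and some $c>0$.
\item[(c)] For random kernels with $M<7k/2$, we have
$\Pp(\|v-\vd\|_{-4}\le r_\eps\mid y)\to0$ in probability whenever $r_\eps\to0$.
\end{enumerate}
\end{theorem}
\begin{proof}
For (a) and (b) it suffices to prove, for $0<\gamma<1$ and small $\eps$, that
\begin{equation}\label{eq:R}
 R_\gamma:=\E\bigl[(1+\|v-\vd\|_2)W;\ \|v-\vd\|_{-N}>\eps^{1-\gamma}\bigr]
 \le\eps^{D+\gamma/5},
\end{equation}
in case (b) with probability tending to one. Indeed, $Z\ge\eps^{D+o(1)}$ by Lemma
\ref{lem:evidence}, which gives the first limit. By Theorem \ref{th:ball},
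\[
 \E[\|v-\vd\|_2\mid y]\le Z^{-1}\bigl(R_\gamma+\eps^{(1-\gamma)(D+c_0)}\bigr),
\]
and a small $\gamma$ gives the second.

(a) Here $\Lambda=|\log\eps|$, and negligibility refers to $\eps$. By Lemma
\ref{lem:structure}, outside an event of negligible probability given $u$,
\begin{equation}\label{eq:good}
 \|v-\vd\|_{-M}\le C(|A(v-\vd)|+\Lambda s_n),\qquad\|v-\bar v\|_2\le\Lambda V .
\end{equation}
Also $W$ is negligible unless $|y-Av|\le\Lambda\eps$. Theorem \ref{th:general}
and Lemma \ref{lem:amplitude} give $\E[\|v\|_2^2W]\le C$. So by the
Cauchy--Schwarz inequality we may discard these exceptional events. On what
remains,
\[
 \|v-\vd\|_{-M}\le C\Lambda(\eps+s_n),\qquad
 1+\|v-\vd\|_2\le C\Lambda V(1+s_n).
\]
In particular only paths with $s_n>\eps^{1-\gamma/2}$ contribute to $R_\gamma$.

Suppose $r<s_n\le2r$, where $r=2^j\eps^{1-\gamma/2}$ and $j\ge0$. Compare
\eqref{eq:Z} at the noise levels $\eps$ and $r$, with the same $y$. Since $Q$
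decreases with the noise level, $Z_\ell(\eps)\le C(\eps/r)^nZ_\ell(r)$. By
\eqref{eq:good}, $Z_\ell(r)\le\Pp(B_{C\Lambda r}\mid u)$ up to a negligible term.
Theorem \ref{th:ball} and $n\ge D+1/2$ now give
\[
 R_\gamma\le\eps^{-o(1)}\sum_r(1+r)(\eps/r)^n\min(r,1)^D
 \le\eps^{D+\gamma/4-o(1)} .
\]

(b) Averaging over the kernels gives
\begin{equation}\label{eq:random}
 \E_AW\le(\eps/\|v-\vd\|_{-4})^M .
\end{equation}
The quantity $\E[1+\|v-\vd\|_2;B_{2r}]$ is at most $r^{D-o(1)}$ as $r\to0$, and
it is at most $C(1+r)$ for all $r$. Sum \eqref{eq:random} over the shells
$B_{2r}\setminus B_r$ with $r=2^j\eps^{1-\gamma}$. Since $M\ge D+1/2$, we get
$\E_AR_\gamma\le\eps^{D+\gamma/2-o(1)}$. Markov's inequality gives \eqref{eq:R}.

(c) As $M<D$, Theorem \ref{th:ball} gives $\E\|v-\vd\|_{-4}^{-M}<\infty$. By
\eqref{eq:random} and dominated convergence,
$\E_A\E[W;B_{r_\eps}]=o(\eps^M)$. By \eqref{eq:trivial}, $Z\ge c(A)\eps^M$ with
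$c(A)>0$ almost surely.
\end{proof}

\begin{remark}
An edge costs two measurements for the values on its two sides and one for its
position. The remaining half pays for two big jumps of $u$ within distance
$\sqrt\eps$ of each other.
\end{remark}

\section{Priors which do not recover edges}\label{sec:negative}

In this section $a_1,\dots,a_M\in L^2(0,1)$ are any linearly independent kernels,
$y$ ranges over a bounded set, and $0<\eps\le1$.

\begin{theorem}\label{th:light}
Let $h=0$, and suppose that $K=\sup_x\max(\ell(x),1/\ell(x))$ has moments of all
orders. Then $\E[\|v\|_{H^1}^2\mid y]$ is bounded uniformly in $y$ and $\eps$.
Hence every distributional limit of CM estimates is continuous.
\end{theorem}
\begin{proof}
From $\mathcal E(f,f)\ge K^{-2}\|f\|_{H^1}^2$ we get $\|G_z\|_{H^1}\le CK^2$ and
$\E[\|v\|_{H^1}^2\mid\ell]\le CK^7$. Choose $\phi_j\in C_c^\infty(0,1)$ such that
the $A\phi_j$ are the unit vectors. Since $[\phi_j]\le CK^{3/2}$, we have
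$s_M\ge cK^{-3/2}$. By \eqref{eq:Z} and \eqref{eq:cond},
\[
 Z_\ell(\eps)\,\E[\|v\|_{H^1}^2\mid\ell,y]\le C\eps^MK^{7+3M/2}.
\]
Integrate over the hyperprior and use \eqref{eq:trivial}.
\end{proof}

The hypothesis holds when $\ell$ is bounded above and below by positive
constants. By Fernique's theorem it also holds when $\log\ell$ is a continuous
Gaussian field.

\begin{theorem}\label{th:logconcave}
For every log-concave prior with full support in $L^2(0,1)$ there is a Lebesgue
null set $\mathcal N$, independent of $A$, with the following property. Every
distributional limit $f$ of CM estimates satisfies
\[
 \lim_{\tau\to0}\frac1\tau\Bigl(\int_t^{t+\tau}f\,dx-\int_{t-\tau}^tf\,dx\Bigr)=0
 \qquad\text{for all }t\in(0,1)\setminus\mathcal N .
\]
\end{theorem}
\begin{proof}
We use three known facts. The norm has all moments under a log-concave measure.
Products and affine images of log-concave measures are log-concave, and in finite
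dimension they have log-concave densities when non-degenerate \cite{Borell}. A
log-concave density on $\R^m$ with zero mean and identity covariance is at most
$C_m\exp(-c_m|z|)$ \cite{KimSamworth}.

Let $Y=Av+\eps e$ be the random data vector. Its covariance is bounded above and
below, uniformly in $\eps$. The density of $Av$ is log-concave with full support,
hence continuous and positive. So the density of $Y$ is uniformly bounded below
on bounded sets.

For $\phi\in L^2$ put $X=\langle v,\phi\rangle$ and $\|X\|^2=\E X^2$. Write
$X=X_1+X_2$, where $X_1$ is the orthogonal projection of $X$ onto the affine
functions of $Y$. At $Y=y$ we have $|X_1|\le C\|X\|$. If $X_2\ne0$, apply the
exponential bound to the joint density of $X_2/\|X_2\|$ and the standardised $Y$.
This gives $\E[|X_2|\mid Y=y]\le C\|X\|$ for almost every $y$ in a bounded set.
By continuity in $y$,
\[
 |\langle v_{\mathrm{CM}},\phi\rangle|\le C\bigl(\E\langle v,\phi\rangle^2\bigr)^{1/2}
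 \qquad\text{for all }\phi\in L^2,
\]
uniformly in $y$ and $\eps$. Thus the CM estimates are bounded in $L^2$, and the
inequality passes to $f$.

The map $x\mapsto v(x)\in L^2(\Pp)$ is Bochner integrable. Let $\mathcal N$ be
the complement of its set of Lebesgue points. For $t\notin\mathcal N$ and
$\phi=\tau^{-1}(1_{[t,t+\tau]}-1_{[t-\tau,t]})$, the right side above tends to
zero with $\tau$.
\end{proof}

\section{Conclusion and discussion}

In one dimension, a conditionally Gaussian prior with continuously differentiable
realisations can recover edges exactly from finitely many smooth measurements. In
a negative Sobolev norm it does so uniformly over all meshes with step at most
the noise level. The tails of the length-scaling decide whether this happens. The
Cauchy and Gaussian hypermodels of \cite{RGLM} both fail in the small-noise
limit, while the exponential of the Cauchy walk succeeds.

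Several questions remain open. We have not optimised the constant $13$, and we do
not decide the case $M=7k/2$ for random kernels. The constants depend on $A$ and
may be very large for a wide blur. The near-linear rate and the $L^2$ convergence
are proved only for $h=0$ and step functions with non-zero values. Where the
unknown vanishes, a very short length-scaling also explains the data, because the
rapid oscillations of $v$ average to zero. We do not expect posterior samples to
converge in $L^2$ there. Finally, the counting of sign changes is
one-dimensional, and we have not studied the cost of sampling these posteriors.

\end{document}
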